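\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\midp}{mid}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The exact minimax sup-norm error of sparse recovery\\ from Rademacher pick-freeze designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized pick-freeze turns the search for $s$ influential inputs among $p$ into a sparse regression with an $n\times p$ Rademacher design. For $n\geq Cs\log p$ and noise level $\sigma$, de Castro and Janon bounded the sup-norm error of the Lasso by $\sigma\sqrt{\log p/n}$ times a power of $s$. We find the smallest error that any estimator can guarantee, including its constant. If $s=o(p)$, $\log^2p=o(n)$ and $s\log(p/s)/n$ has a finite limit, this error is equivalent to
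\[
\sigma\,\exp\Big(\frac{s\log(p/s)}n\Big)\,\frac{\sqrt{\log p}+\sqrt{\log s}}{\sqrt{2n}}\,.
\]
The upper bound holds for any noise that is independent of the design and has empirical mean square at most $\sigma^2$. We also remove the power of $s$ for the Lasso itself.
\end{abstract}

\section{Introduction}

\subsection{Context: Sobol indices and sparse regression}

Let $Y=f(X_1,\dots,X_p)$ be the output of a model with independent inputs. The Sobol index $S_i=\Var[\E(Y|X_i)]/\Var Y$ is the share of variance explained by the $i$th input. A pick-freeze experiment estimates such a share by running the model twice, with some inputs held fixed and the others redrawn.

De Castro and Janon \cite{CJ} proposed to freeze $n$ random subsets of the inputs. When $f$ is additive, this gives a linear model $E=\Phi S+\epsilon$, where the sign matrix $\Phi$ records the subsets. If only $s$ indices are nonzero, $n$ can be much smaller than $p$. Inputs are then selected by thresholding an estimate of $S$, so the relevant loss is the sup-norm.

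Their main result \cite[Theorem 3]{CJ} concerns a Rademacher matrix $\Phi$ and Gaussian noise of level $\sigma$. For $n\geq C_1s\log(C_2p)$, it bounds the error of the Lasso by a multiple of $\sigma s\sqrt{\log p/n}$. The last line of their proof gives the better factor $\sqrt s$ in place of $s$. We ask how small the error can be made with this design and this order of sample size.

\subsection{Sup-norm bounds in high dimension}

The order $\sigma\sqrt{\log p/n}$ was obtained by Lounici \cite{Lou} under mutual incoherence, which for random designs requires $n\gtrsim s^2\log p$. Wainwright \cite{Wai} located the threshold $2s\log(p-s)$ for sign recovery by the Lasso with a Gaussian design. Chen, Li, Tian and Zhu \cite{CLTZ} recently reached the optimal order of sup-norm error from $n\geq Cs\log p$ Gaussian measurements, by a three-stage method, and they also treat sub-Gaussian designs. Their constants are not sharp. They assume that signal and noise are independent of the design, and show that their guarantee needs $n\gtrsim s^2$ without this assumption.

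Sharper results rely on debiasing \cite{ZZ,JM}. The closest to ours is due to Ndaoud and Tsybakov \cite{NT}. For Gaussian designs they spend $C\delta^{-2}s\log(ep/s)$ rows on a pilot estimator, and reduce the remaining rows to a normal means problem whose variance is inflated by $1+\delta^2$. In that problem, selection is governed by $\sqrt{2\log p}+\sqrt{2\log s}$, see \cite{BNST}. This reduction preserves constants when $n\gg s\log(p/s)$, but not when the two quantities are comparable.

In the latter regime the difficulty changes. Verzelen \cite{Ver} showed that minimax Euclidean risks grow exponentially in $s\log(p/s)/n$, with unspecified constants in the exponent. Reeves, Xu and Zadik \cite{RXZ} found a sharp all-or-nothing transition for binary signals and Gaussian designs. We know of no exact minimax sup-norm error in this regime, for Rademacher or for Gaussian designs.

\subsection{Organization of the paper}

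Section \ref{sec:main} describes an estimator and states that its error is asymptotically minimax (Theorem \ref{thm:main}). The number of rows may be any fixed positive multiple of $s\log(p/s)$, however small. Section \ref{sec:lasso} returns to the Lasso, removes the power of $s$ from the bound of \cite{CJ} (Theorem \ref{thm:lasso}), and compares a polynomial-time method with the optimum. Appendix \ref{app:lemmas} collects properties of Rademacher designs. Appendices \ref{app:upper} and \ref{app:lower} prove the two halves of Theorem \ref{thm:main}, and Appendix \ref{app:lasso} proves Theorem \ref{thm:lasso}.

\section{The minimax sup-norm error}
\label{sec:main}

\subsection{Notation and model}

We observe $\Phi$ and
\begin{equation}\label{e:model}
E=\Phi S+\epsilon ,
\end{equation}
where the entries of $\Phi\in\{\pm1\}^{n\times p}$ are independent and uniform. The vector $S\in\R^p$ is deterministic and $s$-sparse: its support $T$ has at most $s$ elements, where $s\geq1$. We write $\norm\cdot$ for the Euclidean norm and $\norm\cdot_0$ for the number of nonzero entries.

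We say that the noise has \emph{level} $\sigma>0$ if it is independent of $\Phi$ and $\norm\epsilon^2\leq n\sigma^2$. Its coordinates may be biased and dependent. If the inequality holds only on an event, the probability of the complement is added to the failure probabilities below. In particular, noise $\mathcal N(0,\Sigma)$ with a fixed $\Sigma\preceq\sigma^2I$ has level $(1+o(1))\sigma$ with probability tending to one.

We normalize \eqref{e:model} as $y=AS+\xi$, with $(y,A,\xi)=(E,\Phi,\epsilon)/\sqrt n$. The columns $A_i$ are unit vectors and $\norm\xi\leq\sigma$. The subscript $-i$ deletes the $i$th column or coordinate. Put $L=\log(p/s)$. In asymptotic statements $p\to\infty$ and
\begin{equation}\label{e:regime}
s=o(p),\qquad \log p=o(n),\qquad sL/n\to\beta\in[0,\infty).
\end{equation}
These conditions imply $s=o(n)$. Finally, let
\[
\psi=\sigma\,e^{sL/n}\,\frac{\sqrt{\log p}+\sqrt{\log s}}{\sqrt{2n}}\,.
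\]

\subsection{A leave-one-column-out estimator}

The estimator uses two operations. The first is a \emph{penalized fit} with floor $\bar\sigma$ and parameter $\eta>0$, a variant of the extended BIC \cite{CC}:
\begin{equation}\label{e:fit}
\hat u\in\argmin_u\Big\{\log\max\big(\norm{y-Au},\bar\sigma\big)+(1+\eta)\frac Ln\norm u_0\Big\}.
\end{equation}
Ties are broken by a fixed rule.

The second is a \emph{midpoint rule}. For $0\leq\theta\leq\theta'$, let $\midp_{\theta,\theta'}(w)=w$ if $|w|>\theta'$. Otherwise let it be the midpoint of the convex hull of $\{0\}\cup[w-\theta,w+\theta]$. This hull has length at most $\theta+\theta'$. Hence, applying the rule to each coordinate,
\begin{equation}\label{e:mid}
\max_{i\in T}|W_i-S_i|\leq\theta,\ \ \max_{i\notin T}|W_i|\leq\theta'
\quad\Longrightarrow\quad
\norm{\midp_{\theta,\theta'}(W)-S}_\infty\leq\frac{\theta+\theta'}2 .
\end{equation}

\bigskip\hrule
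\subsubsection*{Summary of the method}
Fix $\eta\in(0,1/4)$. Split the rows into blocks of sizes $n_1=n_2=\lfloor\eta n\rfloor$ and $n_3=n-2n_1$. Normalize block $l$ by $\sqrt{n_l}$ to get $(y^{(l)},A^{(l)})$, and put $\sigma_l=\sigma\sqrt{n/n_l}$. On block $l$, use \eqref{e:fit} with $n_l$ in place of $n$.
\begin{enumerate}
\item Compute the penalized fit $\hat u$ on block 1, with floor $\sigma_1$.
\item Form the pilot $\bar S=\hat u+A^{(2)\top}(y^{(2)}-A^{(2)}\hat u)$.
\item Draw $\zeta\sim\mathcal N(0,\eta^2\sigma^2I/n_3)$. For each $i$, compute the penalized fit of $y^{(3)}-\bar S_iA_i^{(3)}+\zeta$ on $A^{(3)}_{-i}$, with floor $\bar\sigma=\sigma_3+2\eta\sigma$. Call its residual $\rho_i$, and set
\[
W_i=\bar S_i+\ip{A_i^{(3)},\rho_i}.
\]
\item Return $\widehat S=\midp_{\theta_s,\theta_p}(W)$, where
\[
\theta_m=\bar\sigma\,e^{(1+\eta)sL/n_3}\,\frac{\sqrt{2\log m}+\eta\sqrt{\log p}}{\sqrt{n_3}}\,.
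\]
\end{enumerate}
\hrule\bigskip

The first two steps follow the sample splitting of \cite{NT}, and only have to give the right order of magnitude. The third step uses almost all the rows both to fit the other coordinates and to estimate $S_i$. The artificial noise $\zeta$ makes the dependence between these two uses explicit.

\subsection{Error bound and optimality}

\begin{thm}[Exact minimax $\ell^\infty$ error]\label{thm:main}
Assume \eqref{e:regime} and fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\eta$ is small enough in terms of $\alpha$ and $\beta$, the estimator above satisfies
\[
\P\big(\norm{\widehat S-S}_\infty\leq(1+\alpha)\psi\big)\to1 ,
\]
uniformly over $s$-sparse vectors $S$ and noises of level $\sigma$.
\item[(b)] Suppose also that $\log^2p=o(n)$, and let $\epsilon\sim\mathcal N(0,\sigma^2I)$ be independent of $\Phi$. Then every estimator $\widetilde S$, randomized or not, satisfies
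\[
\inf_S\ \P\big(\norm{\widetilde S-S}_\infty\leq(1-\alpha)\psi\big)\to0 ,
\]
where the infimum is over nonnegative $s$-sparse vectors.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:upper} for (a) and Appendix \ref{app:lower} for (b).
\end{proof}

\noindent\textbf{Remark 1:} Compared with \cite[Theorem 3]{CJ}, the power of $s$ disappears, $n/(s\log p)$ need not exceed a large constant, and the noise need not be Gaussian. By (b), the bound cannot be lowered by any constant factor. On the other hand, the statement is asymptotic, the estimator uses $s$ and $\sigma$, and \eqref{e:fit} involves a search over subsets.

\medskip
\noindent\textbf{Remark 2:} The proof of (b) explains the factor $e^{sL/n}$. Almost $s$ coefficients can be made just too small to be located. Together with the true noise, they act as Gaussian noise of level $\sigma e^{\beta}$ on the remaining coefficients.

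\begin{cor}[Exact screening threshold]\label{cor:screen}
In the setting of (a), with probability tending to one, the set $\widehat T=\{i:|\widehat S_i|>(1+\alpha)\psi\}$ satisfies
\[
\{i:|S_i|>2(1+\alpha)\psi\}\subseteq\widehat T\subseteq T .
\]
In the setting of (b), replace $1+\alpha$ by $1-\alpha$ in these inclusions. Then, for any selection rule, the infimum over $S$ of their probability tends to zero.
\end{cor}
\begin{proof}
The first claim follows from (a) and the triangle inequality. The second is proved together with (b), in Step 4 of Appendix \ref{app:lower}.
\end{proof}

\noindent\textbf{Remark 3:} Like \cite[Theorem 3]{CJ}, our theorems concern the regression model \eqref{e:model}. The Monte Carlo error of a pick-freeze estimator generally depends on $\Phi$. For additive $f=\sum f_i$ it can, however, be moved into the signal. Let $X'$ be an independent copy of $X$ and $Y'=f(X')$. Let $Y^F$ be the output computed from $X$ on $F$ and $X'$ off $F$. With $F_j=\{i:\Phi_{ji}=1\}$, we have $Y^{F_j}-Y^{F_j^c}=\sum_i\Phi_{ji}(f_i(X_i)-f_i(X_i'))$. So, for a sample indexed by $k$ and shared by all rows,
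\[
\frac{\sum_k(Y_k-Y_k')(Y_k^{F_j}-Y_k^{F_j^c})}{\sum_k(Y_k-Y_k')^2}=(\Phi S^\circ)_j .
\]
Here $S^\circ$ is independent of $\Phi$, vanishes off $T$, and tends to $S$ by the law of large numbers. Our upper bounds apply conditionally to $S^\circ$, with $\epsilon$ standing for any further perturbation independent of the design.

\section{What the convex relaxation achieves}
\label{sec:lasso}

The estimator of \cite{CJ} is the Lasso,
\begin{equation}\label{e:lasso}
\widehat S^r\in\argmin_u\big\{\norm{y-Au}^2+2r\norm u_1\big\}.
\end{equation}
Let $W^r=\widehat S^r+A^\top(y-A\widehat S^r)$ be its debiased version. The optimality conditions read $\widehat S^r=\soft_r(W^r)$, where $\soft_r(w)=\operatorname{sign}(w)(|w|-r)_+$. The next result is non-asymptotic.

\begin{thm}[$\ell^\infty$ error of the Lasso]\label{thm:lasso}
There is a universal constant $C$ with the following property. Let $p\geq2$, $c\geq1$, $0<\eta\leq1/2$ and $\tau_r^2=\sigma^2+sr^2$. Suppose that the noise has level $\sigma$ and that
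\[
n\geq C\eta^{-4}(s+c\log p),\qquad r\geq(1+\eta)\,\tau_r\sqrt{2\log(ep/s)/n}\,.
\]
Then there is a random vector $Z$, with $\P(|Z_i|>x\tau_r/\sqrt n)\leq2e^{-x^2/2}$ for all $i$ and $x>0$, such that with probability at least $1-Cp^{-c}$ every solution of \eqref{e:lasso} satisfies
\begin{align*}
\norm{W^r-S-Z}_\infty&\leq\eta\big(r+\tau_r\sqrt{c\log p/n}\big),\\
\norm{\widehat S^r-S}_\infty&\leq2r+3\tau_r\sqrt{c\log p/n}\,.
\end{align*}
\end{thm}
\begin{proof}
See Appendix \ref{app:lasso}.
\end{proof}

Fix $c$, let $n$ be at least a large multiple of $s\log p$, and take $r\geq45\sigma\sqrt{c\log p/n}$ as in \cite{CJ}. The error is then $O(r)$, where the proof in \cite{CJ} gives $O(\sqrt s\,r)$. Theorem \ref{thm:lasso} also allows smaller values of $r$, at which the Lasso may select inactive variables. These give the following constant.

\begin{cor}[Polynomial time]\label{cor:poly}
Assume \eqref{e:regime} with $\beta<1/2$, and fix $\alpha>0$. One Lasso fit followed by the midpoint rule has sup-norm error at most
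\[
(1+\alpha)\,\frac{e^{-\beta}}{\sqrt{1-2\beta}}\;\psi
\]
with probability tending to one, uniformly over $s$-sparse $S$ and noises of level $\sigma$.
\end{cor}
\begin{proof}
Take $c=1$ and $\eta$ with $2(1+\eta)^2\beta<1$. Choose $r$ so that the condition on $r$ in Theorem \ref{thm:lasso} is an equality. Then $\tau_r^2/\sigma^2\to(1-2(1+\eta)^2\beta)^{-1}$, and $r\leq3\tau_r\sqrt{\log p/n}$ for large $p$. Put $\theta_m=\tau_r(\sqrt{2\log m}+5\eta\sqrt{\log p})/\sqrt n$. By union bounds on $Z$, the hypothesis of \eqref{e:mid} holds for $W^r$ and $(\theta_s,\theta_p)$ with probability tending to one. It remains to take $\eta$ small.
\end{proof}

\noindent\textbf{Remark 4:} The factor $e^{-\beta}/\sqrt{1-2\beta}$ equals $1+\beta^2+O(\beta^3)$. This method is therefore exactly minimax when $\beta=0$, and loses at most $11\%$ in the limit when $n=4s\log(p/s)$.

\section{Conclusions}

Under \eqref{e:regime} and $\log^2p=o(n)$, the best sup-norm error available from a Rademacher design is $(1+o(1))\psi$. The smallest coefficient that can always be detected without false positives is twice as large. We do not know whether a polynomial-time method attains $\psi$ when $\beta>0$, or whether $\psi$ can be attained without knowing $s$ and $\sigma$.

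\appendix

\section{Rademacher designs}
\label{app:lemmas}

In the proofs of the upper bounds we condition on the noise, so $\xi$ is deterministic. The letter $C$ denotes universal constants.

\subsection{Elementary facts}

For fixed $\xi$ and $b$, the quantity $\ip{A_i,\xi+A_{-i}b_{-i}}$ is a linear combination of the independent signs $\Phi_{ji}$ and $\Phi_{ji}\Phi_{jk}$, $k\neq i$. Hoeffding's inequality gives
\begin{equation}\label{e:hoeff}
\P\Big(|\ip{A_i,\xi+A_{-i}b_{-i}}|>x\sqrt{(\norm\xi^2+\norm b^2)/n}\Big)\leq2e^{-x^2/2}.
\end{equation}

Next, let $g$ be uniform on $\{\pm n^{-1/2}\}^n$, let $\zeta\sim\mathcal N(0,\varsigma^2I/n)$ be independent of $g$, and put $z=\zeta+tg$. By Bayes' formula, the coordinates of $g$ are independent given $z$, with means
\begin{equation}\label{e:tilt}
\mu_j=n^{-1/2}\tanh(\sqrt n\,tz_j/\varsigma^2).
\end{equation}
Since $|\tanh x|\leq|x|$ and $|\tanh x-x|\leq x^2$,
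\begin{equation}\label{e:tilt2}
\norm\mu\leq|t|\norm z/\varsigma^2,\qquad
\norm{\mu-tz/\varsigma^2}\leq t^2\sqrt n\,\norm z_4^2/\varsigma^4 .
\end{equation}

\begin{lem}\label{lem:gram}
Let $A_0$ be a fixed unit vector, $I\subseteq\{1,\dots,p\}$ and $x\geq\max(|I|,1)$. With probability at least $1-3e^{-x}$, the Gram matrix of $(A_j)_{j\in\{0\}\cup I}$ is within $C\max(\sqrt{x/n},x/n)$ of the identity in operator norm.
\end{lem}
\begin{proof}
For the block $A_I^\top A_I$, this bound holds with probability at least $1-2e^{-x}$ by \cite[Theorem 4.6.1]{HDP}. The variables $\sqrt n\ip{A_j,A_0}$ are independent and $1$-sub-Gaussian, so $\E\exp(n\ip{A_j,A_0}^2/4)\leq\sqrt2$. Hence $\P(n\norm{A_I^\top A_0}^2>8x)\leq2^{|I|/2}e^{-2x}\leq e^{-x}$.
\end{proof}

For the rest of this appendix assume \eqref{e:regime}. Call an event \emph{very likely} if, for large $p$, it fails with probability at most $e^{-c'n}$. Here $c'>0$ and the required size of $p$ may depend on the fixed parameters, but not on $S$, $\xi$ or $A_0$. For $k\leq s$,
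\begin{equation}\label{e:count}
\binom pk\leq e^{kL}(es/k)^k\leq e^{kL+s}.
\end{equation}
Put $T_0=\{0\}\cup T$. Lemma \ref{lem:gram}, with $x=(\beta+1)n$ and $x=2\delta'n$ respectively, and a union bound give two facts.
\begin{enumerate}
\item[(R1)] For some $K=K(\beta)$, it is very likely that $A_{T_0\cup J}$ has operator norm at most $K$ for all $|J|\leq s$.
\item[(R2)] For each $\delta>0$ there is $\delta'>0$ such that, very likely, the Gram matrix of $A_{T_0\cup J}$ is within $\delta$ of the identity for all $|J|\leq\min(s,\delta'n/L)$.
\end{enumerate}

\subsection{How much inactive columns can fit}

The exponent in Theorem \ref{thm:main} comes from a small-ball bound with no constant factor lost per row.

\begin{lem}\label{lem:ball}
Fix $\rho\in\R^n$, $\kappa>0$ and $h\in\R^p$ with $\norm h_\infty\leq\gamma\leq\kappa/2$. Then
\[
\P(\norm{\rho+Ah}\leq\kappa)\leq\Big(\frac{\kappa\,e^{\gamma^2/(2\kappa^2)}}{\max(\norm\rho,\norm h/2)}\Big)^n .
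\]
\end{lem}
\begin{proof}
Let $\phi_w(x)=w^{-1/2}e^{-x^2/(2w)}$. Suppose that $u=d^2/w\leq1/2$, and put $w'=w/(1-u)$. Using $\cosh v\leq e^{v^2/2}$ and $-\log(1-u)\leq u+u^2$, we get
\begin{align*}
\frac{\phi_w(x+d)+\phi_w(x-d)}2&=\phi_w(x)e^{-u/2}\cosh(dx/w)\\
&\leq\frac{e^{-u/2}}{\sqrt{1-u}}\,\phi_{w'}(x)\leq e^{u^2/2}\phi_{w'}(x).
\end{align*}
Moreover $w'\geq w+d^2$ and $u^2=d^2(1/w-1/w')$. Start from $w=\kappa^2$ and apply this with $d=h_1,\dots,h_p$ in turn. By telescoping, the terms $u^2$ sum to at most $\gamma^2/\kappa^2$. We obtain $w\geq\norm h^2$ such that, for every $x$ and every row $j$,
\[
\E\,\phi_{\kappa^2}\big(x+(\Phi h)_j\big)\leq e^{\gamma^2/(2\kappa^2)}\phi_w(x).
\]
Take $x=\sqrt n\rho_j$ and multiply over the rows. Markov's inequality gives
\[
\P(\norm{\rho+Ah}\leq\kappa)\leq\Big(\kappa\,e^{\gamma^2/(2\kappa^2)}\cdot w^{-1/2}e^{1/2-\norm\rho^2/(2w)}\Big)^n .
\]
The factor after the dot is at most $1/\norm\rho$, by maximizing over $w$. It is also at most $\sqrt{e/w}\leq2/\norm h$.
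\end{proof}

\begin{lem}\label{lem:key}
Fix $\delta\in(0,1)$ and $\xi\in\R^n$. Very likely, for every $k\leq s$ and every $h\in\R^p$ with $k$ nonzero entries outside $T$,
\[
\norm{\xi+A_Th_T}\leq e^{kL/n+\delta}\,\norm{\xi+Ah}.
\]
\end{lem}
\begin{proof}
Append to $A$ a unit column $A_0$ with $\xi=\norm\xi A_0$, and index vectors by $\{0,\dots,p\}$. By (R2), we may assume that $A_{T_0}$ has norm at most $e^{\delta/4}$. By homogeneity, it is enough to prove
\begin{equation}\label{e:goal}
\norm{Ah}\geq e^{-kL/n-3\delta/4}\,m(h),\qquad m(h):=\max(\norm{h_{T_0}},1/3),
\end{equation}
for all $J\subseteq T^c$ of size $k\leq s$ and all unit vectors $h$ supported in $T_0\cup J$.

Fix such $J$ and $h$, and put $\kappa=e^{-kL/n-\delta/2}m(h)$. For large $p$ we have $\kappa\geq\kappa_0:=e^{-\beta-1}/3$. Let $\gamma=\kappa_0\sqrt\delta/2$. We separate large and small coordinates, as is usual for smallest singular values \cite{LPRT}. Let $h''$ consist of the entries of $h$ in $J$ of modulus at most $\gamma$, and let $h'=h-h''$. Then
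\[
\max(\norm{h'},\norm{h''}/2)\geq m(h),
\]
and $h'$ has at most $\gamma^{-2}$ nonzero entries outside $T_0$. Since $n/L\to\infty$, (R2) shows that, very likely, $\norm{Ah'}\geq e^{-\delta/8}\norm{h'}$ for all such $h'$ at once.

Condition on the columns in the support of $h'$, and apply Lemma \ref{lem:ball} to $\rho=Ah'$ and $h''$. As $\gamma^2/(2\kappa^2)\leq\delta/8$,
\[
\P\big(\norm{Ah}\leq\kappa,\ \norm{Ah'}\geq e^{-\delta/8}\norm{h'}\big)\leq e^{-kL-\delta n/4}.
\]
For each $J$, take an $\iota$-net of the unit sphere of $\R^{T_0\cup J}$ with at most $(3/\iota)^{2s+1}$ points, where $\iota$ is a constant. By \eqref{e:count}, the sum of the last bound over $k$, $J$ and the nets is at most $e^{-\delta n/4+O(s)}$. So, very likely, $\norm{Ah}>\kappa$ at every point of every net.

At these points \eqref{e:goal} holds with margin $\kappa_0(1-e^{-\delta/4})$. By (R1), its two sides are $K$-Lipschitz and $1$-Lipschitz in $h$. Choosing $(K+1)\iota$ below the margin extends \eqref{e:goal} to the spheres.
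\end{proof}

\begin{lem}[Penalized fit]\label{lem:fit}
Fix $\eta,\delta\in(0,1)$ and a unit vector $v$. Suppose that $\norm\xi\leq\bar\sigma$, and put $\tau=\bar\sigma e^{(1+\eta)sL/n}$. The fit \eqref{e:fit} always satisfies $\norm{y-A\hat u}\leq\tau$. Very likely, it also satisfies
\[
\norm{\hat u-S}\leq4\tau,\qquad|\ip{v,A(\hat u-S)}|\leq\delta\tau .
\]
\end{lem}
\begin{proof}
Comparing the criterion at $\hat u$ and at $S$ gives $\norm{y-A\hat u}\leq\tau$ and $\norm{\hat u}_0\leq s$. Let $h=S-\hat u$, and let $k$ be its number of nonzero entries outside $T$.

Set these $k$ entries of $\hat u$ to zero. The penalty drops by $(1+\eta)kL/n$. By Lemma \ref{lem:key} with a parameter $\delta_1$, the logarithmic term rises by at most $kL/n+\delta_1$. Optimality forces $kL/n\leq\delta_1/\eta$.

Choose $\delta_1$ so small that (R2) applies with $A_0=v$ and tolerance $\delta/4$. Then $\norm h\leq2\norm{Ah}\leq2(\tau+\bar\sigma)\leq4\tau$, and $|\ip{v,Ah}|\leq\delta\norm h/4\leq\delta\tau$.
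\end{proof}

The number of columns enters these proofs only through \eqref{e:count}. They therefore remain valid, with the same $L$, after a column is deleted.

\section{Proof of Theorem \ref{thm:main}(a)}
\label{app:upper}

Rescale so that $\sigma=1$, and fix $\eta$. Each block satisfies \eqref{e:regime}, with its own finite limit, and the normalized noise of block $l$ has norm at most $\sigma_l$. All estimates below are uniform in $S$ and in the noise.

\subsubsection*{Step 1: The pilot}
Lemma \ref{lem:fit} on block 1 shows that, very likely, $\norm{\hat u-S}$ is bounded by a constant depending on $\eta$ and $\beta$. Since the columns are unit vectors,
\[
\bar S_i-S_i=\ip{A_i^{(2)},\xi^{(2)}+A^{(2)}_{-i}(S-\hat u)_{-i}}.
\]
Apply \eqref{e:hoeff} conditionally on block 1, with $x=2\sqrt{\log p}$. With probability tending to one, the numbers $t_i=S_i-\bar S_i$ satisfy
\begin{equation}\label{e:pilot}
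\max_i|t_i|\leq K'\sqrt{\log p/n},\qquad K'=K'(\eta,\beta).
\end{equation}
From now on we condition on blocks 1 and 2, assume \eqref{e:pilot}, and drop the superscript of block 3.

\subsubsection*{Step 2: The residuals}
Put $z_i=\zeta+t_iA_i$ and $\tau=\bar\sigma e^{(1+\eta)sL/n_3}$. The response of the $i$th fit is $A_{-i}S_{-i}+\xi+z_i$. Thus $\rho_i$ is a function of $(z_i,A_{-i})$, and $z_i$ is independent of $A_{-i}$.

The vector $\zeta$ satisfies $\norm\zeta=\eta+o_\P(1)$, $\ip{\zeta,\xi}=o_\P(1)$ and $\norm\zeta_4=O_\P(n^{-1/4})$. By \eqref{e:pilot}, the same relations hold for all the $z_i$ simultaneously.

When $\norm{z_i}\leq2\eta$, apply Lemma \ref{lem:fit} conditionally on $z_i$, with noise $\xi+z_i$ and $v=z_i/\norm{z_i}$. A union bound over $i$ is allowed because $\log p=o(n)$. We find that $\max_i\norm{\rho_i}\leq\tau$ with probability tending to one. Since $\delta$ is arbitrary, we also get $\max_i|\ip{z_i,\rho_i-\xi-z_i}|=o_\P(1)$. Therefore
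\begin{equation}\label{e:align}
\max_i|\ip{z_i,\rho_i}-\eta^2|=o_\P(1).
\end{equation}

\subsubsection*{Step 3: Bias and fluctuations}
Let $\mu^i=\E[A_i\mid z_i,A_{-i}]$, which is given by \eqref{e:tilt} with $\varsigma=\eta$ and $n_3$ rows. Write
\[
W_i-S_i=\big(\ip{\mu^i,\rho_i}-t_i\big)+\ip{A_i-\mu^i,\rho_i}.
\]
By \eqref{e:tilt2}, the first term equals $t_i(\ip{z_i,\rho_i}/\eta^2-1)+O_\P(\log p/n)$, uniformly in $i$. By \eqref{e:pilot} and \eqref{e:align}, it is $o_\P(\sqrt{\log p/n})$, uniformly in $i$.

Given $(z_i,A_{-i})$, the vector $\rho_i$ is fixed, and the coordinates of $A_i$ are independent with values $\pm n_3^{-1/2}$. Hoeffding's inequality yields
\[
\P\big(|\ip{A_i-\mu^i,\rho_i}|>x\norm{\rho_i}/\sqrt{n_3}\big)\leq2e^{-x^2/2}.
\]
For $x=\sqrt{2\log m}+\frac\eta2\sqrt{\log p}$, a union bound over at most $m$ indices costs at most $2p^{-\eta^2/8}$. Use this with $m=s$ on $T$ and with $m=p$ on $T^c$. With probability tending to one, the hypothesis of \eqref{e:mid} holds for $(\theta_s,\theta_p)$, and so
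\[
\norm{\widehat S-S}_\infty\leq(\theta_s+\theta_p)/2 .
\]
The upper limit of $(\theta_s+\theta_p)/(2\psi)$ as $p\to\infty$ tends to $1$ as $\eta\to0$. This proves (a). \hfill$\square$

\section{Proof of Theorem \ref{thm:main}(b)}
\label{app:lower}

Take $\sigma=1$, so that $\xi\sim\mathcal N(0,I/n)$. By passing to subsequences, we may assume that $\log s/\log p\to\vartheta\in[0,1]$. Fix $\eta\in(0,1/4)$, and let $m=\lceil s/\log p\rceil=p^{\vartheta+o(1)}$. We construct a prior with at most $s-m$ background coefficients and at most $m$ target coefficients.

\subsubsection*{Step 1: A background that imitates Gaussian noise}
Suppose first that $\beta>0$. Then $s\to\infty$, and $s':=s-m\sim s$. Reserve $s'$ disjoint groups of $M=\lfloor p/(2s)\rfloor$ columns, and call $A'$ the matrix of these columns. Define
\[
\tau_0=1-\eta,\qquad\tau_l^2=\tau_0^2\Big(1-\frac{2\log M}n\Big)^{-l},\qquad
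c_l^2=\tau_l^2-\tau_{l-1}^2=\frac{2\log M}n\,\tau_l^2 .
\]
Independently for each $l\leq s'$, choose $j_l$ uniformly in group $l$ and give it the coefficient $c_l>0$. This is a sparse superposition code with the exponential power allocation of Joseph and Barron \cite{JB}. Put
\[
V=\sum_lc_lA_{j_l},\qquad P=\sum_lc_l^2,\qquad B=V+\xi,\qquad\tau^2=1+P .
\]
Then $P\to\tau_0^2(e^{2\beta}-1)$. If $\beta=0$, reserve no columns and take $V=0$ and $P=0$. In both cases $\lim\tau\geq(1-\eta)e^\beta$.

Let $R(x)=\E[V\mid A',B=x]-Px/\tau^2$. We claim that
\begin{equation}\label{e:linear}
\E\norm{R(B)}^2\to0 .
\end{equation}
This is trivial if $\beta=0$. For $\beta>0$ we use an area argument of the kind found in \cite{RXZ}.

We first show that, at the smaller noise level $\tau_0$, the indices $j_l$ have little conditional entropy. Put $B_l=\tau_0\xi+\sum_{k\leq l}c_kA_{j_k}$ and $\lambda=nc_l/\tau_l^2$. Then $\lambda c_l=2\log M$ and $\lambda^2\tau_l^2/(2n)=\log M$. Conditional entropy is bounded by the expected logarithmic loss of any predictor. Use the predictor proportional to $e^{\lambda\ip{A_j,B_l}}$ on group $l$. Given $j_l$, the other columns of this group are independent of $(B_l,A_{j_l})$, and we integrate them out by Jensen's inequality:
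\begin{align*}
\mathrm H(j_l\mid A',B_l)
&\leq\E\log\Big(1+\sum_{j\neq j_l}e^{\lambda\ip{A_j-A_{j_l},B_l}}\Big)\\
&\leq\E\log\Big(1+Me^{\lambda^2\norm{B_l}^2/(2n)-\lambda c_l-\lambda\ip{A_{j_l},B_{l-1}}}\Big)\\
&\leq\log2+\log M\;\E\big|\norm{B_l}^2/\tau_l^2-1\big|+\lambda\,\E|\ip{A_{j_l},B_{l-1}}|\\
&\leq\log2+\sqrt{2/n}\,\log M+\sqrt{2\log M}\,.
\end{align*}
The last line uses that the coordinates of $B_l$ are i.i.d.\ with kurtosis at most $3$. The bound is $o(\log M)$, uniformly in $l$.

The vector $B_l$ is a function of $(A',B_{s'},j_{l+1},\dots,j_{s'})$. By the chain rule, $\mathrm H(j_1,\dots,j_{s'}\mid A',B_{s'})=o(s\log M)=o(n)$. The conditional mutual information therefore satisfies
\begin{equation}\label{e:info}
\mathrm I(V;V+\tau_0\xi\mid A')=s'\log M-o(n)=\frac n2\log(1+P/\tau_0^2)+o(n).
\end{equation}

Let $D(\gamma)=\E\norm{V-\E[V\mid A',V+\gamma^{-1/2}\xi]}^2$, a nonincreasing function of $\gamma$. The I-MMSE identity \cite{GSV} states that the left side of \eqref{e:info} equals $\frac n2\int_0^{\tau_0^{-2}}D(\gamma)\,d\gamma$. Hence
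\[
\int_0^{\tau_0^{-2}}\Big(\frac P{1+\gamma P}-D(\gamma)\Big)d\gamma\to0 .
\]
The integrand is nonnegative, because $P/(1+\gamma P)$ is the risk of the best scalar multiple of the observation. Restrict the integral to $[1,1+\iota]$, for a fixed $0<\iota<\tau_0^{-2}-1$. Monotonicity gives $D(1)\geq P/(1+(1+\iota)P)-o(1)$. As $\iota$ is arbitrary, $P/(1+P)-D(1)\to0$. By orthogonality of conditional expectation, this difference is $\E\norm{R(B)}^2$. This proves \eqref{e:linear}.

\subsubsection*{Step 2: The likelihood along a random column}
Let $\nu$ be the density of $B$ given $A'$, and let $g$ be an independent uniform element of $\{\pm n^{-1/2}\}^n$. Put $\Lambda_t(x,g)=\log\nu(x+tg)-\log\nu(x)$. We show that, for deterministic $t=O(\sqrt{\log p/n})$,
\begin{equation}\label{e:local}
\Lambda_t(B,g)=-\frac{nt^2}{2\tau^2}+o_\P(\log p).
\end{equation}

For $|v|\leq|t|$, the density of $z=\xi+vg$ with respect to the law of $\xi$ has second moment
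\begin{equation}\label{e:chi}
\E\,e^{nv^2\ip{g,g'}}=\cosh(v^2)^n\leq e^{nt^4/2}\to1,
\end{equation}
where $g'$ is an independent copy of $g$. This is where $\log^2p=o(n)$ is used.

Differentiating the Gaussian mixture $\nu$ gives $\nabla\log\nu(x)=-nx/\tau^2+nR(x)$. Thus
\[
\Lambda_t(B,g)=-\frac{nt^2}{2\tau^2}-\frac{nt}{\tau^2}\ip{g,B}+n\int_0^t\ip{g,R(B+vg)}\,dv .
\]
The middle term is $O_\P(\sqrt{\log p})$. For the integrand, note that $B+vg=V+z$, and condition on $(A',V,z)$. By \eqref{e:tilt} and \eqref{e:tilt2}, the conditional mean of $g$ has norm at most $|t|\norm z$, and its conditional covariance is at most $I/n$. Hence
\[
\E\big[|\ip{g,R(V+z)}|\,\mathbf 1_{\norm z\leq2}\big]\leq(2|t|+n^{-1/2})\,\E\norm{R(V+z)} .
\]
By Cauchy--Schwarz, \eqref{e:chi} and \eqref{e:linear}, the last expectation tends to zero uniformly in $v$. With probability tending to one, $\norm{\xi+vg}\leq2$ for all $|v|\leq|t|$. Fubini's theorem and Markov's inequality show that the integral term is $o_\P(\log p)$. This proves \eqref{e:local}.

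\subsubsection*{Step 3: One of $m$ columns is misleading}
Set
\[
\omega=\tau\sqrt{2\log p/n},\qquad\vartheta'=(1-\eta)^2\vartheta,\qquad t=\sqrt{\vartheta'}\,\omega,\qquad a=t+(1-2\eta)\omega .
\]
Let $g_1,\dots,g_m$ be independent copies of $g$. We claim that, with probability tending to one,
\begin{equation}\label{e:max}
\max_{i\leq m}\Lambda_a(B,g_i)\geq\big(\vartheta'-(1-2\eta)^2-o(1)\big)\log p .
\end{equation}
If $\vartheta=0$, this is \eqref{e:local} for $g_1$.

Suppose that $\vartheta>0$. On triples $(A',x,g)$, let $\P_0$ be the law of $(A',B,g)$, and let $\Q$ be the law of $(A',B-tg,g)$. Then $d\Q/d\P_0=e^{\Lambda_t}$. For every $v$,
\[
\Lambda_v(B-tg,g)=\Lambda_{v-t}(B,g)-\Lambda_{-t}(B,g).
\]
By \eqref{e:local}, there is a deterministic $\delta_p\to0$ such that $\Q(\mathcal G)\to1$, where
\[
\mathcal G=\big\{\Lambda_t\leq(\vartheta'+\delta_p)\log p,\ \ \Lambda_a\geq(\vartheta'-(1-2\eta)^2-\delta_p)\log p\big\}.
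\]
Let $q=\P_0(\mathcal G\mid A',x)$ and $q_0=p^{-\vartheta'-\delta_p}/\log p$. Then
\[
\Q(\mathcal G,\ q<q_0)\leq p^{\vartheta'+\delta_p}\,\P_0(\mathcal G,\ q<q_0)\leq1/\log p ,
\]
so $\Q(q<q_0)\to0$. The event $\{q<q_0\}$ depends only on $(A',x)$. By \eqref{e:chi}, the laws of this pair under $\P_0$ and $\Q$ are at total variation distance $o(1)$. Hence $\P_0(q<q_0)\to0$.

Given $(A',B)$, the events $\{(A',B,g_i)\in\mathcal G\}$ are independent and have probability $q$. Since $mq_0=p^{\vartheta-\vartheta'+o(1)}\to\infty$, one of them occurs with probability tending to one. This proves \eqref{e:max}.

\subsubsection*{Step 4: Failure of the Bayes rule}
There are $p''\geq p/2$ unreserved indices. Choose a subset $U$ of them, independently of everything else and uniformly given its size. Let the size be $m-1$ with probability $\pi=1/\log p$, and $m$ otherwise. Give the coefficient $a$ to each element of $U$. With the background, this defines a nonnegative $s$-sparse vector $S$, and $y=a\sum_{i\in U}A_i+B$.

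The posterior mass of a set $U'$ is proportional to its prior mass times $\nu(y-a\sum_{i\in U'}A_i)$. If $|U|=m$ and $i\in U$, the ratio of the posterior masses of $U\setminus\{i\}$ and $U$ is therefore
\[
\frac\pi{1-\pi}\cdot\frac{p''-m+1}m\cdot e^{\Lambda_a(B,A_i)}=p^{1-\vartheta+o(1)}\,e^{\Lambda_a(B,A_i)} .
\]
Given $U$, the columns $(A_i)_{i\in U}$ are independent copies of $g$, independent of $(A',B)$. Also,
\[
1-\vartheta+\vartheta'-(1-2\eta)^2\geq(1-\eta)^2-(1-2\eta)^2>0 .
\]
So \eqref{e:max} shows that, with probability tending to one, $U$ is not a mode of the posterior. A posterior mode maximizes the probability of guessing $U$ among all rules, randomized or not. Every rule thus recovers $U$ with probability tending to zero.

Finally, $a\geq(1-2\eta)(1+\sqrt\vartheta)\omega\geq(1-3\eta-o(1))\,2\psi$. Take $\eta=\alpha/4$, so that $a>2(1-\alpha)\psi$ for large $p$. An estimate within $(1-\alpha)\psi$ of $S$ yields $U$ by thresholding the unreserved coordinates at $a/2$. A set $\widehat T$ with $\{i:S_i>2(1-\alpha)\psi\}\subseteq\widehat T\subseteq T$ yields $U$ by restriction to these coordinates. Both events therefore have vanishing probability on average over the prior. This proves (b) and the second claim of Corollary \ref{cor:screen}. \hfill$\square$

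\section{Proof of Theorem \ref{thm:lasso}}
\label{app:lasso}

We first localize the Lasso near $u^0=\soft_r(S)$, and then remove one column at a time. The second step is the leave-one-out method used for the Lasso in \cite{JM,HS}. Write
\[
\tau=\tau_r,\qquad\ell=\log(ep/s),\qquad x=s+(c+1)\log p,
\]
\[
b=S-u^0,\qquad\rho=\xi+Ab,\qquad Z=A^\top\rho-b .
\]
Then $1\leq\ell\leq x$, $\norm b^2\leq sr^2$ and $b/r\in\partial\norm{u^0}_1$. Since $Z_i=\ip{A_i,\xi+A_{-i}b_{-i}}$, the tail bound on $Z_i$ is \eqref{e:hoeff}.

\subsubsection*{Step 1: Concentration}
Each event in this step fails with probability at most $Cp^{-c-1}$. Lemma \ref{lem:gram}, with $I=T$ and $A_0$ proportional to $\xi$, gives $\norm{Z_T}\leq C\tau\sqrt{x/n}$ and $\norm\rho\leq\bar\tau:=(1+\eta/4)\tau$.

Put $r'=(1-\eta/2)r$. The assumption on $r$ implies $r'\geq\bar\tau\sqrt{2\ell/n}$. Given $A_T$ with $\norm\rho\leq\bar\tau$, the variables $Q_j=\sqrt n(|Z_j|-r')_+/\bar\tau$, $j\notin T$, are independent, and $\P(Q_j>v)\leq2e^{-\ell}e^{-v^2/2}$. Integration gives $\E e^{Q_j^2/4}\leq1+2e^{-\ell}\leq1+s/p$. Hence $\P(\sum_jQ_j^2>4x)\leq e^{s-x}$. For a universal $C_1\geq1$, we may therefore assume that
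\begin{equation}\label{e:excess}
\norm{Z_T}^2+\sum_{j\notin T}(|Z_j|-r')_+^2\leq\Delta^2,\qquad\Delta:=C_1\tau\sqrt{x/n}\,.
\end{equation}

Let $k=\lceil128C_1^2x/(\eta^2\ell)\rceil$, so that $\Delta\leq\eta r\sqrt k/16$. Since $k\geq s/\ell$, we have $\log(ep/k)\leq2\ell$. There are thus at most $e^{Cx/\eta^2}$ sets $J$ with $|J|\leq2k+1$. If the constant in the theorem is large enough, Lemma \ref{lem:gram} shows that the Gram matrices of all the corresponding $A_{T\cup J}$ are within $\delta:=\eta/4$ of the identity. We may also assume that $\Delta\leq\eta\tau/16$.

\subsubsection*{Step 2: Localization and sparsity}
Let $h=\widehat S^r-u^0$. Optimality gives $A^\top Ah=Z+b-rv$ for some $v\in\partial\norm{\widehat S^r}_1$. On $T$, monotonicity of the subdifferential gives $(b_j-rv_j)h_j\leq0$. Off $T$, we have $b_j=0$ and $v_jh_j=|h_j|$. Taking the inner product with $h$ and using \eqref{e:excess},
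\[
\norm{Ah}^2+\frac{\eta r}2\norm{h_{T^c}}_1\leq\Delta\norm h .
\]
In particular $\norm{h_{T^c}}_1\leq\sqrt k\norm h/8$. As in \cite{CRT}, cut $T^c$ into blocks $J_1,J_2,\dots$ of size $k$, in decreasing order of $|h_j|$. Then $\sum_{l\geq2}\norm{h_{J_l}}\leq\norm h/8$, and
\[
\norm{Ah}\geq\big(\tfrac78\sqrt{1-\delta}-\tfrac18\sqrt{1+\delta}\big)\norm h\geq\norm h/2 .
\]
It follows that $\norm{Ah}\leq2\Delta$.

If $j\notin T$ is active, then $|Z_j-\ip{A_j,Ah}|=r$, so $\eta r/2\leq(|Z_j|-r')_++|\ip{A_j,Ah}|$. If there were $k$ such indices, taking Euclidean norms over them would give
\[
\eta r\sqrt k/2\leq\Delta+2\sqrt{1+\delta}\,\Delta\leq4\Delta\leq\eta r\sqrt k/4 ,
\]
which is impossible. Every solution thus has fewer than $k$ active indices outside $T$.

\subsubsection*{Step 3: Removing one column}
Let $u^{[i]}$ be a Lasso solution for the design $A_{-i}$ and the response $A_{-i}S_{-i}+\xi$, chosen independently of $A_i$. Put $h^{[i]}=u^{[i]}-u^0_{-i}$. Steps 1 and 2 apply to each of these $p$ problems with the same parameters. With probability at least $1-Cp^{-c}$, their conclusions hold for all of them and for the full problem. By Hoeffding's inequality we may also assume, for all $i$, that
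\[
|Z_i|\leq2\tau\sqrt{c\log p/n},\qquad|\ip{A_i,A_{-i}h^{[i]}}|\leq4\Delta\sqrt{c\log p/n}\,.
\]

Fix $i$, and set $t=\widehat S_i^r-S_i$ and $d=\widehat S^r_{-i}-u^{[i]}$. The vector $\widehat S^r_{-i}$ solves the $i$th problem with its response shifted by $-tA_i$. Monotonicity of the subdifferential gives
\[
\norm{A_{-i}d}^2\leq-t\ip{A_i,A_{-i}d}.
\]
Now $d$ has at most $2k$ nonzero entries outside $T$. So $|\ip{A_i,A_{-i}d}|\leq\delta\norm d$ and $(1-\delta)\norm d^2\leq\delta|t|\norm d$. Together these give $|\ip{A_i,A_{-i}d}|\leq2\delta^2|t|$.

Since $\norm{A_i}=1$,
\[
e_i:=W_i^r-S_i-Z_i=-\ip{A_i,A_{-i}h^{[i]}}-\ip{A_i,A_{-i}d}.
\]
Also $|t|\leq r+|Z_i|+|e_i|$, because $\widehat S^r_i=\soft_r(W^r_i)$. Using $4\Delta\leq\eta\tau/4$ and $2\delta^2\leq\eta/16$, we obtain
\[
|e_i|\leq\frac\eta4\,\tau\sqrt{c\log p/n}+\frac\eta{16}\Big(r+2\tau\sqrt{c\log p/n}+|e_i|\Big).
\]
This implies the first bound of the theorem. The second follows from $|t|\leq r+|Z_i|+|e_i|$. \hfill$\square$

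\end{document}
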